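# Which Riemannian Matérn kernels have a closed form?

Claude

*Autonomous unpublished manuscript*

## Abstract

Matérn and squared exponential kernels on a compact Riemannian manifold are given by infinite series. Borovitskiy, Terenin, Mostowsky and Deisenroth summed these series on the circle, for half-integer and infinite smoothness, and noted that they knew of no such formulas on spheres. We determine exactly how far their formulas extend to spheres and tori. We accept as a closed form any solution of an algebraic differential equation, which covers all finite expressions in elementary, hypergeometric, elliptic and theta functions. On the two-sphere, the squared exponential kernel, or heat kernel, has no closed form at any length scale, and each Matérn kernel of half-integer smoothness has one at exactly one length scale. More generally, the heat kernel of a compact symmetric space has a closed form if and only if all its root multiplicities are even. The classical list of theta function formulas for these heat kernels is therefore complete.

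## 1 Introduction

Gaussian process models are built from covariance kernels, and the most popular kernels on $\mathbb R^d$ come with short formulas. The squared exponential kernel is elementary. Every Matérn kernel is a power of the distance times a Bessel function.

On a compact manifold, Lindgren et al. [12] define Matérn processes through a stochastic partial differential equation, and Borovitskiy et al. [3] express their kernels as series of Laplace–Beltrami eigenfunctions. On the circle, the series sum to hyperbolic functions for half-integer smoothness, and to a theta function for infinite smoothness. On spheres, [3, Appendix B] records that its authors know of no closed form, and recommends truncation. This leaves open whether the missing formulas are undiscovered or do not exist.

In this work we settle the question for every dimension, smoothness and length scale. We start with the flat torus. There the kernel is a sum over images, each of which can be moved separately to another branch by analytic continuation. This produces too many solutions for any one differential equation.

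We then turn to spheres, where a more elaborate version of this idea handles finite smoothness. The squared exponential kernel is entire, so it has no branches to exploit. We treat it through its Fourier coefficients, by an argument that applies to every compact symmetric space. We finish with examples.

## 2 Kernels and closed forms

Let $M$ be a compact connected Riemannian manifold of dimension $d$, and let $(\lambda_n,f_n)$ be orthonormal eigenpairs of $-\Delta$. For smoothness $\nu\in(0,\infty]$ and length scale $\kappa>0$, the kernels of [3] are

$$
k_\nu(x,x')\propto\sum_n\Big(\frac{2\nu}{\kappa^2}+\lambda_n\Big)^{-\nu-d/2}f_n(x)f_n(x'),\qquad
k_\infty(x,x')\propto\sum_n e^{-\kappa^2\lambda_n/2}f_n(x)f_n(x').
$$

Throughout, $\nu$ and $\kappa$ are fixed, and we study the dependence on position.

### 2.1 What counts as a closed form

An impossibility theorem is stronger the more formulas it allows, so we use a wide class.

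**Definition 1.** Let $F$ be an analytic function on a connected open set. Its *order* $\operatorname{ord}F$ is the transcendence degree over $\mathbb C$ of the field generated by $F$ and all its partial derivatives. We say that $F$ *has a closed form*, or is *differentially algebraic*, if $\operatorname{ord}F<\infty$.

For $Q\in\mathbb C[y_0,\dots,y_n]$ and a function $F$ of one variable, write $Q[F]=Q(F,F',\dots,F^{(n)})$. We use the following standard consequences of the definition. See [15] for background.

1. In one variable, $\operatorname{ord}F\le n$ if and only if $Q[F]=0$ for some nonzero $Q\in\mathbb C[y_0,\dots,y_n]$.
2. Order is unchanged by translation, restriction to an open set, and analytic continuation. Differentiation does not increase it.
3. The orders of $F+G$, $FG$ and $F/G$ are at most $\operatorname{ord}F+\operatorname{ord}G$. So is the order of $F\circ G$, if $F$ is a function of one variable.
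4. In one variable, antiderivatives and inverse functions of closed forms are closed forms.

The class contains the elementary functions, Bessel, Legendre and hypergeometric functions with fixed parameters, polylogarithms of integer order, and elliptic functions. It also contains the theta function

$$\vartheta_\Lambda(x)=\sum_{\lambda\in\Lambda}e^{-t|\lambda|^2+i\langle\lambda,x\rangle}$$

of any lattice, because the second logarithmic derivatives of $\vartheta_\Lambda$ are abelian functions. The constants in a closed form may depend on $\nu$, $\kappa$ and $d$ in any way. The class is not closed under infinite summation or under definite integration with a parameter, and it does not contain the gamma function.

### 2.2 Too many solutions

Every analytic continuation of a solution of $Q[F]=0$ is again a solution. We will use this to contradict the following bounds.

**Lemma 2.** *Let $Q\in\mathbb C[y_0,\dots,y_n]$ be nonzero, of total degree $D$. All functions below are analytic on a common interval or planar domain.*

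*(a) If $h_1,\dots,h_m$ are linearly independent and $Q[F+\sum_{l\in S}h_l]=0$ for every $S\subseteq\{1,\dots,m\}$, then $m<D(n+1)$.*

*(b) Let $c\mapsto F_c$ be a polynomial map from $\mathbb C^N$ to a finite-dimensional space of functions. Suppose its $N$ partial derivatives are linearly independent for a dense set of $c$. If $Q[F_c]=0$ for all $c$, then $N\le n$.*

*Proof.* Appendix A. ∎

### 2.3 Earlier work and contribution

The known results construct formulas. Guinness and Fuentes [7] summed the half-integer Matérn series on the circle. Heat kernels of compact Lie groups and odd-dimensional spheres are classically obtained by differentiating theta functions, while the corresponding expression on even-dimensional spheres involves a fractional derivative [5]. Opdam's shift operators [14] extend the former construction to all symmetric spaces with even root multiplicities, as in Chalykh and Veselov [6] and Branson, Ólafsson and Pasquale [4]. On other spaces one works with series [2] or two-sided estimates [13].

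The existence statements in our theorems are thus known or elementary. Our contribution is the converse in each theorem. We know of no earlier proof that any of these kernels fails to be differentially algebraic, even the heat kernel of $\mathbb S^2$.

Results of this type go back to Hölder's theorem on the gamma function [15]. The main modern method uses the Galois theory of difference equations [1, 8], but we know of no difference equation for the heat kernel of $\mathbb S^2$ to which it would apply. The same notion of closed form was recently used, with an arithmetic argument, for the transmittance of Gaussian process implicit surfaces [18]. Using monodromy to rule out formulas is the theme of topological Galois theory [11]. Our local computation in Lemma 10 is an instance of the classical Picard–Lefschetz formula.

## 3 A first case: the flat torus

On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, by [3, Proposition 2], the kernel $k(x)=k_\nu(x,0)$ with $\nu<\infty$ is proportional to

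$$
\sum_{n\in\mathbb Z^d}\varphi(|x+n|),\qquad \varphi(r)=r^\nu K_\nu(cr),\quad c=\sqrt{2\nu}/\kappa. \tag{1}
$$

This function is analytic away from $\mathbb Z^d$. For $\nu=\infty$ the kernel is a theta function.

**Theorem 3.** *The kernel $k_\nu$ on $\mathbb T^d$ has a closed form if and only if either $\nu=\infty$, or $d=1$ and $\nu+\frac12\in\mathbb Z$.*

*Proof.* Appendix A. ∎

The formulas of [3], together with products of squared exponential kernels, therefore exhaust the closed forms on these tori. For $d\ge2$ the reason is visible in (1). Along a suitable complexified line, infinitely many of the distances $|x+n|$ have branch points of their own. Circling any finite set of them changes exactly the corresponding terms, and Lemma 2(a) applies.

## 4 Spheres and compact symmetric spaces

On the unit sphere $\mathbb S^d$, the kernel is an analytic function $k(\theta)$ of the geodesic distance $\theta\in(0,\pi)$. A closed form on any subinterval is thus a closed form on the whole interval.

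**Theorem 4.** *Let $d\ge1$ and $\kappa>0$. The kernel $k_\nu$ on $\mathbb S^d$ has a closed form if and only if one of the following holds.*

1. *$\nu<\infty$ and $\nu+d/2\in\mathbb Z$.*
2. *$\nu<\infty$, $2\nu\in\mathbb Z$ and $(d-1)^2\kappa^2=8\nu$.*
3. *$\nu=\infty$ and $d$ is odd.*

*Proof.* Appendix B. ∎

For finite $\nu$ and odd $d$, the proof resembles the one for the torus. For even $d$ the branches interact, and we instead build families of solutions with arbitrarily many parameters.

The case $\nu=\infty$ is part of a general theorem. Let $M$ be a compact connected Riemannian symmetric space, and let $T$ be a maximal flat torus through a point $o$. The kernel is determined by the function $k(x)=k_\infty(x,o)$ on $T$, and we say that the kernel has a closed form if this function does. The coordinates on $T$ are the geodesic distance on a sphere or projective space, and the principal angles on a Grassmannian. Each restricted root $\alpha$ of $M$ has a multiplicity $m_\alpha$. For example, $\mathbb S^d$ with $d\ge 2$ has one positive root, of multiplicity $d-1$.

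**Theorem 5.** *Let $M$ be a compact connected Riemannian symmetric space and let $\kappa>0$. The squared exponential kernel on $M$ has a closed form if and only if every $m_\alpha$ is even.*

*Proof.* Appendix D. ∎

To see the idea, take $M=\mathbb S^2$ and $t=\kappa^2/2$, and define

$$
\beta(z)=\frac{\Gamma(z+\frac12)}{\sqrt\pi\,\Gamma(z+1)}.
$$

Then $\beta(m)=4^{-m}\binom{2m}{m}$ for integers $m\ge0$, and $\beta$ has simple zeros at the negative integers. As $m\to\infty$, the $m$th Fourier coefficient of $k(\theta)$ is proportional to $(2m+1)\beta(m)e^{-t(m+1/2)^2}$, up to an exponentially small relative error. A differential equation for $k$ would force weighted convolutions of these coefficients to cancel to all orders. The next result rules this out.

Call $P:\mathbb Z^D\to\mathbb C$ a *quasi-polynomial* if, for some $q\ge1$, it agrees with a polynomial on each coset of $q\mathbb Z^D$.

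**Proposition 6.** *Let $\tau>0$ and $D\ge1$, and let $P$ be a quasi-polynomial on $\mathbb Z^D$ that is symmetric in its arguments. Put*

$$
S_P(N)=\sum_{\substack{m\in\mathbb Z^D\\ m_1+\dots+m_D=N}}P(m)\prod_{i=1}^D\beta(m_i)\,e^{-\tau(m_i-N/D)^2}.
$$

*If $S_P(N)=O(N^{-A})$ as $N\to+\infty$ for every $A$, then $P=0$.*

*Proof.* Appendix C. ∎

The proof upgrades the asymptotic cancellation to an exact identity in a complex variable, and differentiates that identity at the zeros of $\beta$. With $\beta$ replaced by $1$ the statement is false, since theta functions do satisfy differential equations.

### 4.1 Summary

Write $\kappa_*=\sqrt{8\nu}/(d-1)$. A closed form exists in exactly the following cases.

| Space | $\nu<\infty$ | $\nu=\infty$ |
|---|---|---|
| Circle | $\nu+\frac12\in\mathbb Z$ | always |
| $\mathbb T^d$, $d\ge2$ | never | always |
| $\mathbb S^d$, $d\ge3$ odd | $\nu+\frac12\in\mathbb Z$, or $\nu\in\mathbb Z$ and $\kappa=\kappa_*$ | always |
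| $\mathbb S^d$, $d$ even | $\nu\in\mathbb Z$, or $\nu+\frac12\in\mathbb Z$ and $\kappa=\kappa_*$ | never |

## 5 Examples

**Example 7 (Two-sphere).** Consider the usual choices $\nu=\frac12,\frac32,\frac52,\infty$ on $\mathbb S^2$. The first three have closed forms only at $\kappa=2$, $2\sqrt3$ and $2\sqrt5$ respectively, and the last never does. For $\nu=\frac12$ and $\kappa=2$, the suitably normalized kernel solves

$$k''+\cot\theta\,k'-\tfrac14k=-\frac1{2\sin(\theta/2)}.$$

For $\nu=\frac12$ and any other $\kappa$, it solves no algebraic differential equation of any order.

**Example 8 (Symmetric spaces).** Up to coverings, the irreducible spaces with even multiplicities are the compact simple Lie groups, the odd-dimensional spheres, $SU(2n)/Sp(n)$ and $E_6/F_4$ [4, Table I]. The squared exponential kernel therefore has a closed form exactly when $M$ is finitely covered by a product of these spaces and a flat torus. It has one on $SO(3)$. It has none on complex or quaternionic projective spaces, on the Cayley plane, or on any Grassmannian other than the odd-dimensional real projective spaces.

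## 6 Conclusion

We classified the Matérn kernels with a closed form on spheres and on the tori $\mathbb T^d$, and the squared exponential kernels with a closed form on all compact symmetric spaces. Outside these lists, the series of [3] cannot be replaced by a finite expression of the kind described in Section 2.1, even on a small open set and at a single length scale. The results concern exact formulas and place no limit on numerical approximation. We have not treated finite smoothness on other symmetric spaces.

## A Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** (a) Suppose $m\ge D(n+1)$, and form $D$ disjoint groups of $n+1$ of the functions $h_l$. Choose a point where the Wronskians of all the groups are nonzero. At that point, the vectors $(h_l,h_l',\dots,h_l^{(n)})$ from each group form a basis of $\mathbb C^{n+1}$.

Pick one function from each group, and take the $D$-fold finite difference of $Q$ at $(F,\dots,F^{(n)})$ along the corresponding vectors. It vanishes by hypothesis. It also equals $D!$ times the value, on these vectors, of the symmetric multilinear form associated with the top-degree part of $Q$. That form is therefore zero, a contradiction.

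(b) Suppose $N>n$. Replace $Q$ by a nonzero polynomial of least degree in $\mathbb C[y_0,\dots,y_n]$ that annihilates every $F_c$. Each $\partial F_c/\partial c_i$ solves the linear equation

$$\sum_{j=0}^n\frac{\partial Q}{\partial y_j}[F_c]\;y^{(j)}=0.$$

A nontrivial equation of this form has at most $n$ independent solutions. So its coefficients vanish for a dense set of $c$, and hence for all $c$. By minimality, every $\partial Q/\partial y_j$ is the zero polynomial. Then $Q$ is a nonzero constant, which is impossible. ∎

**Proof of Theorem 3.** For $\nu=\infty$ the kernel is a theta function. The case $d=1$ is contained in Theorem 4 after rescaling. So let $d\ge2$ and $\nu<\infty$, and suppose that $k$ has a closed form.

A nontrivial relation $Q(k,\partial_1k,\dots,\partial_1^nk)=0$ then holds on the connected set $\mathbb R^d\setminus\mathbb Z^d$. Hence $Q[F]=0$ for $F(x)=k(x,\frac14,0,\dots,0)$. By (1), up to normalization,

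$$F(x)=\sum_{l\in\mathbb Z}\varphi(r_l(x))+F_1(x),\qquad r_l(x)=\sqrt{(x-l)^2+\tfrac1{16}},$$

where $F_1$ collects the lattice points at distance at least $\frac34$ from the line. In the strip $|\operatorname{Im}x|<\frac12$, the squared distances to those points have positive real part. By the exponential decay of $K_\nu$, the tails of both series converge locally uniformly in the strip, and $F_1$ is holomorphic there.

Continue $F$ from $l$ vertically towards $l+i/4$, once around that point, and back. This replaces $r_l$ by $e^{i\pi}r_l$ and leaves every other $r_{l'}$ unchanged. Since $K_\nu(e^{i\pi}z)=e^{-i\pi\nu}K_\nu(z)-i\pi I_\nu(z)$, the effect is to add

$$h_l=-i\pi e^{i\pi\nu}r_l^\nu I_\nu(cr_l).$$

Thus $Q[F+\sum_{l\in S}h_l]=0$ for every finite $S\subset\mathbb Z$. By Lemma 2(a), it remains to show that the $h_l$ are linearly independent.

If $\nu\notin\mathbb Z$, then $h_l$ is $(r_l^2)^\nu$ times a function that is holomorphic and nonzero at $l+i/4$. So $h_l$ branches there and the others do not, which gives independence.

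If $\nu\in\mathbb Z$, note that $h_l(x)=h_0(x-l)$. A linear relation would give a recurrence with constant coefficients for the sequence $h_0(j)$. The series $\sum_{j\ge0}h_0(j)e^{-cj}w^j$ would then be rational. But $h_0(j)e^{-cj}\sim Cj^{\nu-1/2}$ with $C\ne0$, so the series is asymptotic to a nonzero multiple of $(1-w)^{-\nu-1/2}$ as $w\uparrow1$. The exponent is not an integer, a contradiction. ∎

## B Proof of Theorem 4

The case $\nu=\infty$ follows from Theorem 5, whose proof does not use this appendix. Let $\nu<\infty$ and put

$$\rho=\frac{d-1}2,\qquad s=\nu+\frac d2,\qquad a=\frac{2\nu}{\kappa^2}-\rho^2,\qquad z=\cos\theta.$$

By [3, Appendix B], for $d\ge2$ we have

$$k\propto\sum_{n\ge0}(n+\rho)\big((n+\rho)^2+a\big)^{-s}C_n^\rho(z),\tag{2}$$

where $C_n^\rho$ are the Gegenbauer polynomials. For $d=1$ we have $k\propto\sum_{n\in\mathbb Z}(n^2+a)^{-s}e^{in\theta}$.

### Existence

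If $s\in\mathbb Z$, then $(2\nu/\kappa^2-\Delta)^sk$ is a point mass at the pole. If $2s$ is an odd integer and $a=0$, then $d\ge2$, and (2) shows that $(\rho^2-\Delta)^{s-1/2}k$ is proportional to the distribution $\sum_nC_n^\rho(z)$. By Abel summation of the generating function, this equals $(2-2z)^{-\rho}$ away from the pole.

In both cases, $k$ solves a linear ordinary differential equation on $(0,\pi)$ with elementary coefficients and right-hand side. So it has a closed form.

From now on we are in the remaining case: **either $2s\notin\mathbb Z$, or $2s$ is an odd integer and $a\neq0$.** In particular, $s\notin\mathbb Z$.

### Reduction to dimensions one and two

For odd $d$, put $\Psi(\lambda)=(\lambda^2+a)^{-s}$ and $p=2s$. For even $d$, put $\Psi(\lambda)=\lambda(\lambda^2+a)^{-s}$ and $p=2s-1$. In both cases $p>1$. Fix an integer $n_0>\sqrt{|a|}$ and define

$$
H=\sum_{n\ge n_0}\Psi(n)\cos n\theta\quad(d\text{ odd}),\qquad
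H=\sum_{n\ge n_0}\Psi(n+\tfrac12)P_n(z)\quad(d\text{ even}),
$$

where $P_n=C_n^{1/2}$. The identities $\frac d{dz}\cos n\theta=nC^1_{n-1}$ and $\frac d{dz}C_n^\sigma=2\sigma C_{n-1}^{\sigma+1}$ show that $k$ is a nonzero multiple of $(d/dz)^{\lfloor\rho\rfloor}H$ plus a polynomial in $z$. Termwise differentiation is allowed because the differentiated terms are $O(n^{-1-2\nu})$ on $[-1,1]$. It therefore suffices to show that $H$ has no closed form.

Using the principal branch, define

$$\psi(u)=\sum_{j\ge0}\binom{-s}{j}\frac{a^j\,u^{p+2j-1}}{\Gamma(p+2j)}.$$

This is $u^{p-1}$ times an even entire function that is nonzero at the origin. Termwise integration gives

$$\Psi(\lambda)=\int_0^\infty e^{-\lambda u}\psi(u)\,du\qquad(\lambda>\sqrt{|a|}),$$

with absolute convergence.

**Lemma 9.** *For distinct $y_1,\dots,y_m>0$, the $2m$ functions $\psi(iy_l\pm u)$ are linearly independent near $u=0$.*

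*Proof.* Suppose first that $2s\notin\mathbb Z$, so that $\psi$ branches at $0$. Given a nontrivial relation, let $y$ be the least $y_l$ that occurs in it. The relation holds for $u\in i(-y,y)$. At $u=\mp iy$ the function $\psi(iy\pm u)$ branches, while all other terms are analytic. So neither $\psi(iy+u)$ nor $\psi(iy-u)$ occurs, a contradiction.

Now suppose that $2s$ is odd and $a\ne0$. Then $p$ is an integer, $\Psi$ is single-valued on $|\lambda|>\sqrt{|a|}$, and $\psi$ is entire and either even or odd. Moreover $\psi(u)=\frac1{2\pi i}\oint e^{u\lambda}\Psi(\lambda)\,d\lambda$ over a large circle.

A nontrivial relation is thus one among the distinct translates $\psi(u\pm iy_l)$. It reads $\oint e^{u\lambda}C(\lambda)\Psi(\lambda)\,d\lambda=0$ for all $u$, where $C$ is a nonzero exponential sum. The negative Laurent coefficients of $C\Psi$ then vanish, so $C\Psi$ extends to an entire function $h$. Hence $h^2(\lambda^2+a)^{2s}$ equals $C^2$ or $\lambda^2C^2$. At a root of $\lambda^2+a$, which is simple, one side vanishes to odd order and the other to even order. This is a contradiction. ∎

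### Odd dimensions

The function

$$L(w)=\sum_{n\ge n_0}\Psi(n)w^n=\int_0^\infty\psi(u)\frac{(we^{-u})^{n_0}}{1-we^{-u}}\,du$$

extends holomorphically to $\mathbb C\setminus[1,\infty)$. Deforming the contour around the pole continues it across $(1,\infty)$ from either side. The residue gives

$$L(e^{r+i0})-L(e^{r-i0})=2\pi i\,\psi(r)\qquad(r>0).$$

Put $\widetilde H(r)=L(e^r)+L(e^{-r})$. This is holomorphic on each strip $2\pi m<\operatorname{Im}r<2\pi(m+1)$, and $\widetilde H(i\theta)=2H$.

Continue $\widetilde H$ upwards across the line $\operatorname{Im}r=2\pi l$. Crossing where $\operatorname{Re}r>0$ yields $\widetilde H(r)-2\pi i\,\psi(r-2\pi il)$. Crossing where $\operatorname{Re}r<0$ yields

$$\widetilde H(r)+2\pi i\,\psi(2\pi il-r)=\widetilde H(r)-2\pi i\,e^{-2\pi is}\psi(r-2\pi il).$$

The added term is holomorphic everywhere above the line. So, on the $m$th strip, all of the functions

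$$\widetilde H(r)-2\pi i\sum_{l=1}^m\varepsilon_l\,\psi(r-2\pi il),\qquad \varepsilon_l\in\{1,e^{-2\pi is}\},$$

are continuations of $\widetilde H$ from the zeroth strip. We have $e^{-2\pi is}\ne1$, and the $m$ translates of $\psi$ are independent by Lemma 9. As $m$ is arbitrary, Lemma 2(a) shows that $H$ has no closed form.

### Even dimensions

Let $f(x)=\psi(ix)$, which is analytic for $x>0$. For $l\ge2$ and $z\in(-1,1)$, let $E_l(z)$ be the component of $\{x\in\mathbb R:\cos x\ne z\}$ that contains $l\pi$. Define the analytic functions

$$Y_l(z)=\int_{E_l(z)}\frac{f(x)\,dx}{|\cos x-z|^{1/2}}.$$

**Lemma 10.** *For even $l$, the function $Y_l$ is holomorphic at $z=1$. For odd $l\ge3$, so is*

$$Y_l+\tfrac1{2\pi}(Y_{l-1}+Y_{l+1})\log(1-z).$$

*For $l\ge3$, the same statements hold at $z=-1$, with the parities exchanged and with $\log(1+z)$. The functions $Y_l$, $l\ge2$, are linearly independent.*

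*Proof.* Let $l$ be even and put $\varepsilon=1-z$. Near $l\pi$ use the coordinate $y=\sqrt2\sin\frac{x-l\pi}2$. Then $\cos x-z=\varepsilon-y^2$ and $f(x)\,dx=F(y)\,dy$, where $F=\sum_jF_jy^j$ converges on some disc $|y|\le2\delta$. For small $\varepsilon>0$,

$$Y_l=\pi\sum_jF_{2j}\,\beta(j)\,\varepsilon^j,$$

which is holomorphic at $\varepsilon=0$.

The adjacent ends of $E_{l\pm1}$ contribute $\int_{\sqrt\varepsilon}^\delta F(\pm y)(y^2-\varepsilon)^{-1/2}dy$ to $Y_{l\pm1}$. The odd part of $F$ gives a holomorphic function of $\varepsilon$, by the substitution $v^2=y^2-\varepsilon$. For the even part, expand $(y^2-\varepsilon)^{-1/2}=\sum_m\beta(m)\varepsilon^my^{-2m-1}$ and integrate termwise. This gives

$$\sum_{j\ne m}F_{2j}\beta(m)\frac{\delta^{2j-2m}\varepsilon^m-\varepsilon^j}{2j-2m}+\sum_jF_{2j}\beta(j)\varepsilon^j\big(\log\delta-\tfrac12\log\varepsilon\big).$$

The sums converge absolutely for small $\varepsilon$, since $F_j=O((2\delta)^{-j})$ and $\beta(m)=O(m^{-1/2})$. Each end therefore contributes $-\frac1{2\pi}Y_l\log\varepsilon$ plus a holomorphic function. The part of an integral away from its ends is holomorphic. This proves the statements at $z=1$, and the substitution $(x,z)\mapsto(x+\pi,-z)$ gives those at $z=-1$.

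Now suppose $\sum_lc_lY_l=0$. If only even $l$ occur, then for all $\theta$

$$\int_0^\theta \frac{\Phi(x)\,dx}{(\cos x-\cos\theta)^{1/2}}=0,\qquad \Phi(x)=\sum_lc_l\big(f(l\pi+x)+f(l\pi-x)\big).$$

A lowest nonzero Taylor term of $\Phi$ would dominate the integral as $\theta\to0$. So $\Phi=0$, and all $c_l$ vanish by Lemma 9.

In general, the logarithmic part at $z=1$ gives $\sum_{l\text{ odd}}c_l(Y_{l-1}+Y_{l+1})=0$. By the even case, considering the largest odd index shows that no odd index occurs. We are then back in the even case. ∎

**Lemma 11.** *If $H$ has a closed form, then the orders of the functions $J_j=Y_{2j+1}-iY_{2j+2}$ are bounded independently of $j\ge1$.*

*Proof.* The Legendre generating function gives

$$H(z)=\int_0^\infty\psi(u)\Big[(2\cosh u-2z)^{-1/2}-\sum_{n<n_0}e^{-(n+1/2)u}P_n(z)\Big]du,$$

which is holomorphic on $\mathbb C\setminus[1,\infty)$. Deforming the contour continues $H$ across $(1,\infty)$ from either side. The two boundary values at $z=\cosh r$ differ by

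$$2i\int_0^r\frac{\psi(u)\,du}{(2\cosh r-2\cosh u)^{1/2}}=2ie^{-r/2}g(r),$$

where

$$g(r)=\int_0^r\psi(u)\,(1-e^{u-r})^{-1/2}(1-e^{-u-r})^{-1/2}\,du.$$

Hence $\operatorname{ord}g<\infty$. With principal square roots and a straight contour, this formula extends $g$ holomorphically to $\operatorname{Re}r>0$.

The function $g_j(r)=g(r+2\pi i(j+1))-g(r+2\pi ij)$ has order at most $2\operatorname{ord}g$. The integrand above is $2\pi i$-periodic in $r$. Apply Cauchy's theorem to the triangle with vertices $0$, $r+2\pi ij$ and $r+2\pi i(j+1)$. The only singularities are integrable ones at the vertices, so

$$g_j(r)=i\int_0^{2\pi}\psi(r+2\pi ij+iy)\,(1-e^{iy})^{-1/2}(1-e^{-2r-iy})^{-1/2}\,dy.$$

This continues across $r=i\theta$ for $0<\theta<\pi$, by pushing the contour below the point $y=2\pi-2\theta$. By dominated convergence, its value there is given by the same integral.

Put $x=\theta+2\pi j+y$, which runs through $E_{2j+1}$ and then $E_{2j+2}$. We have

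$$(1-e^{iy})(1-e^{-2i\theta-iy})=2e^{-i\theta}(\cos\theta-\cos x).$$

The principal arguments of the two factors sum to $-\theta$ on $E_{2j+1}$ and to $\pi-\theta$ on $E_{2j+2}$. Therefore

$$g_j(i\theta)=\tfrac i{\sqrt2}\,e^{i\theta/2}J_j(\cos\theta).$$

The prefactor and the change of variable do not depend on $j$, so the claim follows. ∎

Suppose now that $H$ has a closed form, and let $n$ be the bound in Lemma 11. Put $N=n+1$ and $j=N+1$. Choose a nonzero $Q\in\mathbb C[y_0,\dots,y_n]$ with $Q[J_j]=0$. We construct an $N$-parameter family of solutions.

For $l\ge3$, set $U_mY_l=Y_{l-1}+Y_{l+1}$ if $l+m$ is odd, and $U_mY_l=0$ otherwise. Extend $U_m$ linearly. Let $F$ be a combination of these $Y_l$ with $Q[F]=0$. By Lemma 10, circling $z=1$ (for even $m$) or $z=-1$ (for odd $m$) repeatedly shows that $Q[F+cU_mF]=0$ for all $c\in i\mathbb Z$. The left side is polynomial in $c$, so it vanishes for all $c\in\mathbb C$.

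Hence $Q$ annihilates all the functions

$$F^{(0)}=J_j,\qquad F^{(m)}=(1+c_mU_m)F^{(m-1)}\qquad(1\le m\le N).$$

By the choice of $j$, all indices that occur are at least $4$. The largest index in $F^{(m)}$ is $2j+2+m$, with coefficient $-ic_1\cdots c_m$.

Assume all $c_i\ne0$, and write $\partial_i=\partial/\partial c_i$. We show by induction that $\partial_1F^{(m)},\dots,\partial_mF^{(m)}$ are independent. Since $U_m^2=0$, the map $1+c_mU_m$ is injective, and these functions are the images under it of

$$\partial_1F^{(m-1)},\ \dots,\ \partial_{m-1}F^{(m-1)},\ U_mF^{(m-1)}.$$

The first $m-1$ are independent by induction, and only the last involves $Y_{2j+2+m}$. This completes the induction.

Lemma 2(b), applied to $F^{(N)}$, now gives $N\le n$. This contradiction proves Theorem 4. ∎

## C Proof of Proposition 6

We use induction on $D$. For $D=1$ we have $S_P(N)=P(N)\beta(N)$ and $\beta(N)\sim(\pi N)^{-1/2}$, so the claim holds.

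Let $D\ge2$. Let $P_v$ be the polynomial that agrees with $P$ on $v+q\mathbb Z^D$, and let $g$ bound the degrees of these polynomials. For $r\in\mathbb Z$, define

$$G_r(z)=\sum_{\substack{v\in\mathbb Z^D\\ v_1+\dots+v_D=r}}e^{-\tau|v|^2}P_v(v_1+z,\dots,v_D+z)\prod_i\beta(v_i+z).$$

For $n\in q\mathbb N$ we have $G_r(n)=e^{-\tau r^2/D}S_P(r+Dn)$, which decays faster than every power of $n$.

**Step 1: $G_r$ vanishes identically.** Write $G_r(z)=\beta(z)^D\sum_ve^{-\tau|v|^2}R_v(z)$. For $j\ge0$,

$$\frac{\beta(z+j)}{\beta(z)}=\prod_{l=1}^{j}\Big(1-\frac{1/2}{z+l}\Big),\qquad
\frac{\beta(z-j)}{\beta(z)}=\prod_{l=1}^{j}\Big(1+\frac{1/2}{z-l+1/2}\Big).$$

So $R_v$ is a rational function that is $O(|z|^g)$ at infinity. Its poles have order at most $D$ and modulus at most $|v|_\infty$. They lie in the set $\mathcal B$ of negative integers and positive odd multiples of $\frac12$.

At distance at least $\frac14$ from $\frac12\mathbb Z$, every factor above has modulus at most $3$. There we have $|R_v(z)|\le C^{1+|v|}(1+|z|)^g$. Apply Cauchy's estimates on the circles $|z-b|=\frac14$ for $b\in\mathcal B$, and on $|z|=|v|_\infty+\frac14$. After enlarging $C$, all coefficients in the partial fraction expansion of $R_v$ are at most $C^{1+|v|}$ in modulus.

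We may therefore sum these expansions against the Gaussian weights. The result is

$$\frac{G_r(z)}{\beta(z)^D}=\Pi(z)+\sum_{b\in\mathcal B}\sum_{j=1}^D\frac{c_{b,j}}{(z-b)^j},\qquad c_{b,j}=O(e^{-\tau b^2/2}),\tag{3}$$

where $\Pi$ is a polynomial.

Consider the entire function

$$E(\zeta)=\sum_{j=1}^D\frac{\zeta^{j-1}}{(j-1)!}E_j(\zeta),\qquad E_j(\zeta)=\sum_{b\in\mathcal B}c_{b,j}e^{b\zeta}.$$

Evaluate (3) at a large positive integer $n$, which is at distance at least $\frac12$ from $\mathcal B$. The terms with $|b|>n/2$ are smaller than every power of $1/n$. Expanding the others in $b/n$ gives the asymptotic series

$$\Pi(n)+\sum_{l\ge0}E^{(l)}(0)\,n^{-l-1}.$$

Along $q\mathbb N$, the left side of (3) decays faster than every power. Hence $\Pi=0$ and $E=0$.

Each $E_j$ has period $4\pi i$. So for fixed $\zeta$, the identity $E(\zeta+4\pi il)=0$ is polynomial in $l\in\mathbb Z$, and it forces $E_j(\zeta)=0$ for every $j$. The $c_{b,j}$ are the Fourier coefficients of $E_j$, so they vanish. Thus $G_r=0$.

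**Step 2: differentiate at $z=0$.** Each term of $G_r$ is holomorphic on $|z|\le\frac14$. The series converges uniformly there, by the bound above and the maximum principle. So it can be differentiated termwise.

Take $r<0$. Every $v$ then has a negative entry, and the terms with two or more negative entries vanish to second order at $z=0$. By the symmetry of $P$,

$$0=G_r'(0)=D\sum_{l\ge0}\beta'(r-l)\,e^{-\tau(r-l)^2}\,L_l(r-l),\tag{4}$$

where

$$L_l(m)=\sum_{\substack{w\in\mathbb Z_{\ge0}^{D-1}\\ w_1+\dots+w_{D-1}=l}}P(m,w)\,e^{-\tau|w|^2}\prod_i\beta(w_i).$$

Each $L_l$ is a quasi-polynomial in $m$, and $|L_l(m)|\le C(1+|m|)^g$ uniformly in $l$. Also $\beta'(-j)=-1/(j\beta(j))$ for $j\ge1$. Its modulus decreases in $j$, since $(j+1)\beta(j+1)=(j+\frac12)\beta(j)$.

**Step 3: the first nonzero term dominates.** Suppose that some $L_l$ is not identically zero, and let $l_0$ be the least such index. Then $|L_{l_0}(-j)|$ is bounded away from zero along a sequence of integers $j\to\infty$. But (4) with $r=l_0-j$ gives

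$$|L_{l_0}(-j)|\le C\sum_{i\ge1}e^{-\tau(2ij+i^2)}(1+i+j)^g\longrightarrow0.$$

This is a contradiction, so every $L_l$ vanishes identically.

Finally, $L_l(m)=e^{-\tau l^2/(D-1)}S_{P(m,\cdot)}(l)$. For each $m\in\mathbb Z$, the function $P(m,\cdot)$ is a symmetric quasi-polynomial in $D-1$ variables. It is zero by the induction hypothesis, and so $P=0$. ∎

## D Proof of Theorem 5

### Spherical functions

We use the following standard facts, from [9, Chapter V], [10, Chapter III, §9] and [16].

Let $\mathfrak a$ be the tangent space of $T$ at $o$. Let $\Lambda\subset\mathfrak a$ be the lattice of those $\eta$ for which $e^{i\langle\eta,x\rangle}$ is a function on $T$. Let $\Sigma^+$ be the positive restricted roots and $\Sigma_0^+$ the indivisible ones. Write $W$ for the Weyl group and $\Lambda^+$ for the dominant elements of $\Lambda$. Put

$$\rho=\frac12\sum_{\alpha\in\Sigma^+}m_\alpha\alpha,\qquad \eta_\alpha=\frac{\langle\eta,\alpha\rangle}{\langle\alpha,\alpha\rangle}.$$

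**(S1)** For every root $\alpha$ and every $\eta\in\Lambda$, we have $2\alpha\in\Lambda$ and $\eta_\alpha\in\mathbb Z$. If $m_{2\alpha}>0$, then $m_{2\alpha}$ is odd and $m_\alpha$ is even. For $\alpha\in\Sigma_0^+$ we have $\rho_\alpha\ge m_\alpha/2+m_{2\alpha}$, with equality if $\alpha$ is simple.

**(S2)** With $t=\kappa^2/2$, and up to normalization,

$$k=\sum_{\mu\in\Lambda^+}d_\mu\,e^{-t|\mu+\rho|^2}\varphi_\mu,\qquad \varphi_\mu(x)=\sum_{\eta\in\Lambda}a_{\mu\eta}e^{i\langle\eta,x\rangle}.$$

Here $\varphi_\mu$ are the zonal spherical functions, and the dimensions $d_\mu$ grow at most polynomially. We have $a_{\mu\eta}\ge0$ and $\sum_\eta a_{\mu\eta}=1$. If $a_{\mu\eta}\ne0$, then $|\eta|\le|\mu|$ and $\mu-\eta$ is a sum of positive roots.

**(S3)** We have $a_{\mu\mu}=\mathbf c(\mu+\rho)$, where $\mathbf c(\rho)=1$ and

$$\mathbf c(\lambda)\propto\prod_{\alpha\in\Sigma_0^+}\frac{2^{-\lambda_\alpha}\Gamma(\lambda_\alpha)}{\Gamma\big(\frac12(\lambda_\alpha+\frac{m_\alpha}2+1)\big)\,\Gamma\big(\frac12(\lambda_\alpha+\frac{m_\alpha}2+m_{2\alpha})\big)}.$$

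Vretare's formula ([17], [10, Chapter III, Theorem 9.10]) states that

$$d_\mu=\lim_{\lambda\to0}\frac{\mathbf c(\lambda+\rho)\,\mathbf c(-\lambda-\rho)}{\mathbf c(\lambda+\mu+\rho)\,\mathbf c(-\lambda-\mu-\rho)}.$$

### Even multiplicities

This direction follows from known formulas. Suppose first that $M$ is irreducible and simply connected. The multiplicities then have a common value $2j$, and $\rho\in\Lambda$.

Put $e_\lambda=\sum_{w\in W}e^{i\langle w\lambda,x\rangle}$ and $\delta=\prod_{\alpha\in\Sigma^+}\sin^{2j}\langle\alpha,x\rangle$. By [4, Corollaries 2.10 and 2.12], there is a differential operator $\mathcal D$ with analytic coefficients such that

- $\mathcal De_{\mu+\rho}=\delta\,d_\mu\varphi_\mu$ for $\mu\in\Lambda^+$, and
- $\mathcal De_\lambda=0$ whenever $\lambda\in\Lambda$ and $\lambda_\alpha\in\{0,\dots,j-1\}$ for some $\alpha\in\Sigma^+$.

These are linear equations for the finitely many coefficients of $\mathcal D$, over the field of quotients of trigonometric polynomials. So the coefficients may be chosen in that field. Every $\lambda\in\Lambda^+$ falls under one of the two cases. Hence $k=\delta^{-1}\mathcal D\vartheta_\Lambda$, which has a closed form.

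A general $M$ with even multiplicities is finitely covered by a product of such spaces and a flat torus. On $T$, its kernel is a finite sum of translates of the product of their kernels. It therefore has a closed form too.

### An odd multiplicity: Fourier coefficients

Write $(u)_n$ for the rising factorial. By (S3),

$$b(\mu):=d_\mu a_{\mu\mu}=\prod_{\alpha\in\Sigma_0^+}b_\alpha(\mu_\alpha).$$

If $m_{2\alpha}=0$, the factor is

$$b_\alpha(x)=\frac{(\rho_\alpha+1)_x}{(\rho_\alpha+1-m_\alpha/2)_x}.$$

If $m_{2\alpha}>0$, then $\mu_\alpha$ is even and

$$b_\alpha(2y)=\frac{\big(\frac{\rho_\alpha+1}2\big)_y\,\big(\frac{\rho_\alpha+2}2\big)_y}{\big(\frac{\rho_\alpha+1-m_\alpha/2}2\big)_y\,\big(\frac{\rho_\alpha+2-m_\alpha/2-m_{2\alpha}}2\big)_y}.$$

All parameters are positive by (S1). Thus $b_\alpha\ge1$, and consecutive values of $b_\alpha$ near $x$ have ratio $1+O(1/x)$.

Assume now that some multiplicity is odd. Every indivisible root is conjugate to a simple one, so there is a simple root $\alpha$ for which $m_\alpha$ or $m_{2\alpha}$ is odd. Let $\gamma=2\alpha$ if that is a root, and $\gamma=\alpha$ otherwise. We claim that

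$$b_\alpha(\mu_\alpha)=R(\mu_\gamma)\,\beta(\mu_\gamma)\qquad\text{for a nonzero polynomial }R.\tag{5}$$

Note that $\beta(y)=(\frac12)_y/y!$, and that $(u+j)_y/(u)_y$ is a polynomial in $y$ for every integer $j\ge0$.

If $\gamma=\alpha$, then $b_\alpha(x)=(m_\alpha/2+1)_x/x!$ with $m_\alpha$ odd, which gives (5). If $\gamma=2\alpha$, then $\rho_\alpha$ is an integer and the denominator is $(\frac{m_{2\alpha}+1}2)_y\,y!$. One numerator parameter is an integer at least as large as the integer $\frac{m_{2\alpha}+1}2$. The other is a positive odd multiple of $\frac12$. This again gives (5).

Next, write $k=\sum_{\eta\in\Lambda}B(\eta)e^{-t|\eta+\rho|^2}e^{i\langle\eta,x\rangle}$. By (S2),

$$B(\eta)=\sum_{\mu\in\Lambda^+}d_\mu a_{\mu\eta}\exp\big(-t(|\mu|^2-|\eta|^2)-2t\langle\mu-\eta,\rho\rangle\big).$$

In every nonzero term, $|\mu|\ge|\eta|$ and $\langle\mu-\eta,\rho\rangle\ge c|\mu-\eta|$ for a constant $c>0$. If moreover $\eta$ is dominant and $\mu\ne\eta$, then

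$$|\mu|^2-|\eta|^2=\langle\mu-\eta,\mu+\eta\rangle\ge h(\eta):=\min_{\alpha'\in\Sigma^+}\langle\eta,\alpha'\rangle.$$

Summing over $\mu$ gives

$$
\begin{aligned}
0\le B(\eta)&\le C(1+|\eta|)^C &&(\eta\in\Lambda),\\
|B(\eta)-b(\eta)|&\le C(1+|\eta|)^Ce^{-th(\eta)} &&(\eta\in\Lambda^+).
\end{aligned}\tag{6}
$$

### An odd multiplicity: the contradiction

Suppose that $k$ has a closed form. Let $\partial$ be the constant-coefficient derivation with $\partial e^{i\langle\eta,x\rangle}=\eta_\gamma e^{i\langle\eta,x\rangle}$. The ratios $\partial^jk/k$, $j\ge1$, are algebraically dependent over $\mathbb C$. Clearing denominators gives a nonzero homogeneous polynomial $Q$, of some degree $D\ge1$, with $Q(k,\partial k,\dots)=0$.

Replace each monomial $y_{j_1}\cdots y_{j_D}$ of $Q$ by the average of $m_1^{j_1}\cdots m_D^{j_D}$ over permutations of the variables. This produces a nonzero symmetric polynomial $P_0$.

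Take the Fourier coefficient of the differential equation at $\xi\in\Lambda$. If $\sum_i\eta_i=\xi$, then $\sum_i|\eta_i+\rho|^2=\sum_i|\eta_i-\xi/D|^2+D|\xi/D+\rho|^2$. Cancelling the common factor leaves

$$\sum_{\eta_1+\dots+\eta_D=\xi}P_0\big((\eta_1)_\gamma,\dots,(\eta_D)_\gamma\big)\prod_iB(\eta_i)\,e^{-t|\eta_i-\xi/D|^2}=0.\tag{7}$$

We isolate the root $\alpha$ by sending $\xi$ to infinity much faster in the other directions. Choose $\omega\in\Lambda$ that is orthogonal to $\alpha$ and has positive inner product with every other simple root. A multiple of a sum of fundamental weights will do, with $\omega=0$ if there is no other simple root.

Fix an integer $A\ge2$ and an integer $r$ with $r\gamma\in\Lambda$. In (7), take $\xi=r\gamma+D(2n\gamma+n^A\omega)$ and write

$$\eta_i=v_i+2n\gamma+n^A\omega,\qquad \sum_iv_i=r\gamma,\qquad m_i=(\eta_i)_\gamma=(v_i)_\gamma+2n.$$

Put $Z_n=\prod_{\alpha'\in\Sigma_0^+\setminus\{\alpha\}}b_{\alpha'}(n^A\omega_{\alpha'})$, so that $Z_n\ge1$.

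Suppose $|v_i|\le\sqrt n$ and $n$ is large. Then $h(\eta_i)\ge cn$, and $(\eta_i)_{\alpha'}=n^A\omega_{\alpha'}+O(n)$ with $\omega_{\alpha'}>0$ for every $\alpha'\in\Sigma_0^+\setminus\{\alpha\}$. Combining (5), (6) and the ratio estimate for $b_{\alpha'}$ gives

$$B(\eta_i)=Z_n\,R(m_i)\,\beta(m_i)\big(1+O(n^{1-A})\big).$$

Put $P_1(m)=P_0(m)\prod_iR(m_i)$ and divide (7) by $Z_n^D$. Since $0\le\beta\le1$ on the integers, we obtain

$$\sum_{\substack{v\in\Lambda^D\\ v_1+\dots+v_D=r\gamma}}P_1(m)\prod_i\beta(m_i)\,e^{-t|v_i-r\gamma/D|^2}=O\big(n^{\deg P_1+1-A}\big).\tag{8}$$

Here we used that, in both (7) and (8), the terms with some $|v_i|>\sqrt n$ contribute less than every power of $1/n$. This follows from (6) and the Gaussian weights. The left side of (8) does not depend on $A$, so it decays faster than every power of $n$.

It remains to sum out the components $v_i^\perp$ orthogonal to $\gamma$. For $m\in\mathbb Z^D$, define

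$$\chi(m)=\sum_v\exp\Big(-t\sum_i|v_i^\perp|^2\Big),$$

where the sum runs over all $v\in\Lambda^D$ with $(v_i)_\gamma=m_i$ for every $i$ and $\sum_iv_i^\perp=0$. The function $\chi$ is symmetric and satisfies $\chi(0)\ge1$. It has period $2$ in each variable, because $2\gamma\in\Lambda$. Hence $P=\chi P_1$ is a nonzero symmetric quasi-polynomial.

With $\tau=t|\gamma|^2$, the left side of (8) equals $S_P(r+2Dn)$. If instead $r\gamma\notin\Lambda$, then $\chi(m)=0$ whenever $\sum_im_i=r+2Dn$, so $S_P(r+2Dn)=0$. Letting $r$ run through $0,\dots,2D-1$, we conclude that $S_P(N)$ decays faster than every power of $N$. This contradicts Proposition 6 and proves Theorem 5. ∎
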